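# Using Lagrangian Relaxation over Subnetworks to Compute Near-Optimal Policies in Network Revenue Management Problems with Dispersed Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a hierarchy of Lagrangian relaxations for network revenue management. Its first level is the leg-based relaxation of Topaloglu (2009), and its $r$-th level consists of dynamic programs over $r$ flight legs, or $r$ small clusters of legs. We assume that arrivals are independent over time, that clusters, markets and bookings have bounded size, that each cluster expects at least one customer, and that demand in each period is at most a constant multiple of a gravity model. We show that the level-$r$ bound exceeds the expected revenue of a policy computed from it by $O(r^{-1/6}\sqrt{\ln r})$ times the highest fare per expected customer. This estimate does not depend on the number of legs, the capacities or the horizon. It gives a polynomial-time approximation scheme whenever the optimal revenue per customer is at least a fixed fraction of the highest fare. The result covers accept-reject control, as well as pricing from finite menus and multinomial logit choice within a market. We also show that the first level can overestimate by 26% on arbitrarily large networks of this kind, that the worst-case rate is no better than polynomial in $r$, and that the demand condition cannot be dropped unless P = NP.

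---

Decomposition by flight legs is the usual way to cope with the size of a network revenue management problem. Topaloglu (2009) lets each leg accept or reject its share of an itinerary on its own, and uses Lagrange multipliers to make the legs agree on average. The resulting upper bound and bid prices have become standard benchmarks. The question they leave open is whether the distance between a computable bound and a computable policy can be made as small as we like. This distance does not vanish merely because the network is large. On a symmetric hub-and-spoke network, we show that the bound stays about 26% above the optimal revenue as the number of spokes grows.

In this paper, we answer the question for networks whose demand is dispersed over the origin-destination markets. We replace single legs by all subnetworks of size at most $r$, and we let the multipliers between two subnetworks depend on the capacities that they share. The size needed for a given accuracy turns out to be independent of the size of the network. The proof converts a solution of the relaxation into a policy. We sample one subnetwork, simulate it, and condition on the sales histories of a few of its members. The remaining members are then nearly independent, and their conditional laws prescribe a control for every leg in the network.

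Several ingredients come from combinatorial optimization. The hierarchy is a dynamic counterpart of that of Sherali and Adams (1990), and Bertsimas and Niño-Mora (2000) give a related one for restless bandits. Arora, Karger and Karpinski (1999) obtain approximation schemes for dense static problems. Fernandez de la Vega and Kenyon-Mathieu (2007), Yoshida and Zhou (2014) and Manurangsi and Raghavendra (2017) do so with low levels of the Sherali-Adams hierarchy, and these are the closest results to ours. Removing correlations by conditioning is the method of Barak, Raghavendra and Steurer (2011) and Raghavendra and Tan (2012). Two obstacles arise only in the dynamic problem. The relaxation describes one period at a time, so it contains no sales histories on which to condition. Also, a sales history reveals future arrivals, which a policy may not use.

Within revenue management, Kunnumkal and Talluri (2016) and Vossen and Zhang (2015) show that the leg-based relaxation is the best separable approximation under independent demand and unit consumption. Zhang (2011) and Laumer and Barz (2023) propose nonseparable approximations. Guarantees have mostly been of two kinds. Bid prices and re-solving policies are asymptotically optimal when capacities are large; see Talluri and van Ryzin (1998) and Jasin and Kumar (2012). For arbitrary capacities, Ma, Rusmevichientong, Sumida and Topaloglu (2020) and Ma, MacRury and Zhang (2024) obtain a constant fraction of the optimal revenue. Anari, Niazadeh, Saberi and Shameli (2019) give an approximation scheme for nested capacity constraints of bounded depth. Balseiro, Brown and Chen (2021) prove that a Lagrangian policy is asymptotically optimal for pricing relocating resources on large hub-and-spoke networks. We know of no published approximation scheme for hub networks with an unbounded number of legs and arbitrary capacities.

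The paper contributes four results. 1) We define a hierarchy of upper bounds, each level of which is a linear program of polynomial size. 2) Under the assumptions in Section 1, we bound its error in terms of $\Delta/r$, where $\Delta$ measures how concentrated demand is. 3) We construct a policy with the same guarantee. If $\Delta$ is bounded and the optimal revenue per customer is at least a fixed fraction of the highest fare, this is a polynomial-time approximation scheme that certifies its own quality. 4) We give lower bounds for disjoint subnetworks, for the rate of convergence and for concentrated demand.

Section 1 sets up the model. Section 2 defines the hierarchy and states the main theorem. Sections 3, 4 and 5 prove it. Section 6 contains the lower bounds.

## 1 Problem Formulation

The flight legs are partitioned into clusters indexed by $\mathcal N=\{1,\ldots,n\}$. A cluster may be a single leg, or a few legs that are often requested together, such as the flights that serve one spoke. The vector of initial capacities in cluster $i$ is $c_i$, and $C$ is the largest capacity of a leg.

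In each period $t\in\{1,\ldots,\tau\}$ at most one customer arrives, independently of the other periods. She belongs to market $j\in\mathcal J$ with probability $p_{jt}$, and we write $q_t=\sum_j p_{jt}$. Market $j$ involves a nonempty set of clusters $A_j$ and has its own set of products $\mathcal H_j$. Product $h\in\mathcal H_j$ has fare $f_h\in[0,F]$ and takes a vector of seats $a_{ih}$ from cluster $i$. We have $a_{ih}=0$ for $i\notin A_j$, and every product takes at least one seat.

For each market we choose a vector $u\in\mathcal U_j$ of purchase probabilities. Here $\mathcal U_j\subseteq\{u\ge0:\sum_h u_h\le1\}$ is a nonempty polytope, given by linear inequalities, that is closed under lowering coordinates toward zero. Three standard models have this form.

- In accept-reject control, there is one product and $\mathcal U_j=[0,1]$.
- In pricing an itinerary from a menu with purchase probabilities $\phi_h$, we have $\mathcal U_j=\{u\ge0:\sum_h u_h/\phi_h\le1\}$.
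- Under multinomial logit choice with weights $\phi_h$, we have $\mathcal U_j=\{u\ge0:u_h\le\phi_h(1-\sum_{h'}u_{h'})\ \forall h\}$; see Gallego, Ratliff and Shebalov (2015).

For $S\subseteq\mathcal N$, let $\mathcal C^S$ be the set of possible remaining capacities $x=(x_i:i\in S)$. For $x\in\mathcal C^S$, let $\mathcal U_j(x)$ consist of those $u\in\mathcal U_j$ with $u_h=0$ unless $a_{ih}\le x_i$ for all $i\in S$. We write $x-a_h$ for $(x_i-a_{ih}:i\in S)$. The optimal expected revenue is $V=V_1(c)$, where $V_{\tau+1}=0$ and, for $x\in\mathcal C^{\mathcal N}$,

$$V_t(x)=V_{t+1}(x)+\sum_{j}p_{jt}\max_{u\in\mathcal U_j(x)}\sum_{h\in\mathcal H_j}u_h\big[f_h+V_{t+1}(x-a_h)-V_{t+1}(x)\big].\tag{1}$$

Let $d_{it}=\sum_{j:i\in A_j}p_{jt}$ and $d_i=\sum_t d_{it}$. We make two assumptions throughout the paper.

- **(A1)** An integer $L\ge2$ bounds the number of legs in a cluster, the number of clusters in a market, and the number of seats that a product takes on a leg.
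- **(A2)** Each cluster expects at least one customer, so that $d_i\ge1$.

Our estimates use the quantities

$$\omega_i=\frac{d_i}{\sum_{i'}d_{i'}},\qquad \rho_t=\max_i\frac{d_{it}}{\omega_i},\qquad \Lambda=\sum_t\rho_t,\qquad D=\sum_t q_t .$$

Thus $\omega_i$ is the demand share of cluster $i$ and $D$ is the expected number of customers. If all clusters follow the same booking curve, then $\Lambda=\sum_i d_i\le LD$. The *concentration* $\Delta$ is the smallest number, at least 1, such that

$$\sum_{j:A_j=A}p_{jt}\le\Delta\,q_t\prod_{i\in A}\omega_i\qquad\text{for all }A\subseteq\mathcal N\text{ and all }t.\tag{2}$$

For $i\ne i'$, let $d_{ii't}$ be the probability that the market in period $t$ involves both $i$ and $i'$. Since $\sum_A\prod_{i\in A}\omega_i\le e$, we have

$$q_t\le\sum_i d_{it}\le\rho_t\le3\Delta q_t,\qquad d_{ii't}\le3\Delta q_t\,\omega_i\omega_{i'},\qquad n\le\Lambda\le3\Delta D.\tag{3}$$

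Gravity models have bounded concentration. Consider one hub, with one cluster for each spoke, and let the spokes have sizes $\phi_i$ that sum to one. Suppose that, for some $\kappa\ge1$, the local demand of spoke $i$ in period $t$ is at most $\kappa q_t\phi_i$, the demand between $i$ and $i'$ is at most $\kappa q_t\phi_i\phi_{i'}$, and $d_i\ge\phi_iD/\kappa$. Then $\omega_i\ge\phi_i/(2\kappa)$ and $\Delta\le4\kappa^3$, whatever the number and sizes of the spokes. With several hubs, a bounded number of trunk legs can form one more cluster, and $\Delta$ stays bounded if this cluster carries a fixed share of the traffic. Condition (2) does not involve the fares or the capacities.

## 2 Lagrangian Relaxation over Subnetworks

Let $\mathcal S_r$ be the collection of all sets of at most $r$ clusters, including the empty set. We let every $S\in\mathcal S_r$ make its own decisions, and we penalize disagreement between $S$ and $S\setminus i$ with multipliers $\lambda^{S,i}_{ht}(x_{S\setminus i})$. Subnetwork $S$ then faces the fares

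$$f^S_{ht}(x_S)=f_h\mathbf 1(S=\emptyset)+\sum_{i\in S}\lambda^{S,i}_{ht}(x_{S\setminus i})-\sum_{i\notin S:\ S\cup i\in\mathcal S_r}\lambda^{S\cup i,i}_{ht}(x_S).$$

Each multiplier appears once with each sign, so $\sum_S f^S_{ht}(x_S)=f_h$ for every $x\in\mathcal C^{\mathcal N}$. With $\vartheta^S_{\tau+1}=0$, the dynamic program of subnetwork $S$ is

$$\vartheta^S_t(x)=\vartheta^S_{t+1}(x)+\sum_jp_{jt}\max_{u\in\mathcal U_j(x)}\sum_{h\in\mathcal H_j}u_h\big[f^S_{ht}(x)+\vartheta^S_{t+1}(x-a_h)-\vartheta^S_{t+1}(x)\big].\tag{4}$$

**Proposition 1** *For all multipliers, all $t$ and all $x\in\mathcal C^{\mathcal N}$, we have $V_t(x)\le\sum_{S\in\mathcal S_r}\vartheta^S_t(x_S)$.*

**Proof** Suppose the claim holds at $t+1$, and fix maximizers in (1). The values of $V_{t+1}$ then enter (1) with nonnegative total coefficients, so we may replace them by their upper bounds. Splitting $f_h$ as $\sum_Sf^S_{ht}(x_S)$ gives one term for each $S$. This term is at most $\vartheta^S_t(x_S)$, because $\mathcal U_j(x)\subseteq\mathcal U_j(x_S)$. $\square$

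The level-$r$ bound is $V^r=\min_\lambda\sum_{S\in\mathcal S_r}\vartheta^S_1(c_S)$. For accept-reject control with single-leg clusters, $V^1$ is the bound of Topaloglu (2009), with the empty set in the role of his fictitious leg. To compute $V^r$, consider the linear program

$$\begin{aligned}
\max\quad&\sum_t\sum_j\sum_{h\in\mathcal H_j}p_{jt}\,f_h\,y^\emptyset_{ht}&&(5)\\
\text{subject to}\quad&\mu^S_{t+1}(x)=\mu^S_t(x)+\sum_j\sum_{h\in\mathcal H_j}p_{jt}\big[y^S_{ht}(x+a_h)-y^S_{ht}(x)\big],\quad \mu^S_1(x)=\mathbf 1(x=c_S)&&(6)\\
&\big(y^S_{ht}(x):h\in\mathcal H_j\big)\in\mu^S_t(x)\,\mathcal U_j(x),\quad\mu^S_t(x)\ge0&&(7)\\
&\sum_{x_i}y^S_{ht}(x)=y^{S\setminus i}_{ht}(x_{S\setminus i}).&&(8)
\end{aligned}$$

The constraints range over all $S\in\mathcal S_r$, $x\in\mathcal C^S$, $i\in S$, and all $j$, $h$ and $t$. We take $y^S_{ht}$ to be zero outside $\mathcal C^S$. Summing (6) over $x_i$ and using (7) and (8) shows inductively that $\mu^{S\setminus i}_t$ is a marginal of $\mu^S_t$.

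**Proposition 2** *The optimal value of (5)-(8) is $V^r$. If $r\ge n$, then $V^r=V$.*

**Proof** Variables $y^S_{ht}$ with $p_{jt}=0$ can be set to zero. Dualize the remaining constraints (8) with multipliers $p_{jt}\lambda^{S,i}_{ht}(x_{S\setminus i})$. The problem separates by $S$, and the part for $S$ is the state-action frequency formulation of (4). Linear programming duality gives the first claim. If $r\ge n$, the ratios $y^{\mathcal N}_{ht}/\mu^{\mathcal N}_t$ define a feasible policy whose expected revenue is (5). Together with Proposition 1, this gives the second claim. $\square$

Our main result says that the gap is small as soon as $r$ is a large multiple of $\Delta$.

**Theorem 3** *There is a constant $K$, depending only on $L$, with the following property. For every instance that satisfies (A1) and (A2) and every $r\ge1$, there is a policy whose expected revenue $\hat V$ satisfies*

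$$\hat V\le V\le V^r\le\hat V+K\,F\Lambda\,\Big(\frac\Delta r\Big)^{1/6}\sqrt{\ln\Big(2+\frac r\Delta\Big)}.$$

*Both $V^r$ and the policy can be computed in time $(n(C+1))^{Kr}$ times a polynomial in the size of the input.*

The input lists the arrival probabilities period by period, and capacities above $L\tau$ can be lowered to $L\tau$ without changing the problem. The running time is therefore polynomial for fixed $L$ and $r$. Since $\Lambda\le3\Delta D$, we obtain the following.

**Corollary 4** *Consider a class of instances satisfying (A1) and (A2) on which $L$, $\Delta$ and $FD/V$ are bounded. For each $\epsilon\in(0,1)$, a level $r=O(\epsilon^{-6}\ln^3(2/\epsilon))$ yields in polynomial time a policy with $\hat V\ge(1-\epsilon)V^r\ge(1-\epsilon)V$.*

The condition on $FD/V$ holds under familiar assumptions. Consider accept-reject control with unit consumption, fares at least $F/\kappa$, and expected demand on each leg at most $\alpha\ge1$ times its capacity. Mark each request with probability $1/(2\alpha L^2)$ and accept the marked requests whenever possible. By Markov's inequality, a leg with positive demand sells out with probability at most $1/(2L^2)$. A product uses at most $L^2$ legs, so $FD/V\le4\kappa\alpha L^2$.

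## 3 Simulating a Random Subnetwork

In this section and the next two, we fix an optimal solution of (5)-(8). We write $\lesssim$ for an inequality that holds up to a factor depending only on $L$, and we let

$$z=r/\Delta,\qquad\Gamma=z^{1/3},\qquad\delta=z^{-1/6}\sqrt{\ln z},\qquad k=\lfloor r/2\rfloor.$$

If $r\ge n$, Theorem 3 follows from Proposition 2. If $z<(12L)^{3/2}$, it holds for the policy that sells nothing, because $V^r\le FD\le F\Lambda$. We therefore assume that $n>r$ and $z\ge(12L)^{3/2}$. By (3), we then have $\Lambda>r$.

Draw *labels* $I_1,\ldots,I_k$ independently from $\omega$, and let $S$ be the set of distinct labels. Given the labels, run a Markov chain $X_t$ on $\mathcal C^S$ from $X_1=c_S$. In period $t$, it sells product $h\in\mathcal H_j$ with probability $p_{jt}U_{ht}$, where $U_{ht}=y^S_{ht}(X_t)/\mu^S_t(X_t)$. By (6), the law of $X_t$ given the labels is $\mu^S_t$. We write $U_{jt}$ for the vector $(U_{ht}:h\in\mathcal H_j)$, and $X_{bt}$ for the capacity of the cluster $I_b$ in *position* $b$. The law of the construction is invariant under permutations of the positions.

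By adding empty legs, we may assume that every cluster has $L$ legs. A *pattern* is a nonzero vector $\pi\in\{0,\ldots,L\}^L$. For $u\in\mathcal U_j$, let $u[i,\pi]=\sum_hu_h\mathbf 1(a_{ih}=\pi)$, so that $\sum_\pi u[i,\pi]\le1$. Define

$$J_{bt}(\pi)=\mathbf 1(X_{bt}-X_{b,t+1}=\pi),\qquad g_{bt}(\pi)=\sum_jp_{jt}\,U_{jt}[I_b,\pi].$$

Then $g_{bt}(\pi)$ is the mean of $J_{bt}(\pi)$ given the labels and $X_1,\ldots,X_t$.

The markets in $g_{bt}(\pi)$ may involve clusters outside $S$, whose capacities the chain ignores. We show that the markets inside $S$, for which all capacities are respected, are representative of them. For $\mathbf i=(i_1,\ldots,i_L)\in\mathcal N^L$ and $\ell=|A_j|$, let

$$w_{jt}(\mathbf i)=\frac{p_{jt}\,\mathbf 1(\{i_1,\ldots,i_\ell\}=A_j)}{(\ell-1)!\;\omega_{i_1}\cdots\omega_{i_\ell}},\qquad \bar w_t(\mathbf i)=\sum_jw_{jt}(\mathbf i).$$

When the unspecified arguments are drawn independently from $\omega$, we have

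$$\mathbb E\,w_{jt}(i,\cdot)=p_{jt}\mathbf 1(i\in A_j)/\omega_i,\qquad\mathbb E\,w_{jt}=|A_j|\,p_{jt},\tag{9}$$

$$\bar w_t\le3\Delta\rho_t,\qquad\mathbb E\,\bar w_t\le\rho_t,\qquad\mathbb E[\bar w_t\mid\text{any one argument}]\le2\rho_t.\tag{10}$$

The first bound in (10) follows from (2), and the second from (9). For the third, fix the $l$-th argument at $i$. The markets with $|A_j|\ge l$ contribute at most $d_{it}/\omega_i$, and the others contribute at most $\mathbb E\,\bar w_t$.

For a position $b$ and a tuple $\beta$ of $L-1$ other distinct positions, let

$$\hat g_{bt}(\beta,\pi)=\sum_jw_{jt}(I_b,I_\beta)\,U_{jt}[I_b,\pi].$$

**Proposition 5** *If $\beta_1,\ldots,\beta_M$ are disjoint tuples of this kind, then for every $t$ and $\pi$,*

$$\mathbb E\,\Big|\frac{g_{bt}(\pi)}{\omega_{I_b}}-\frac1M\sum_{l=1}^M\hat g_{bt}(\beta_l,\pi)\Big|\le\rho_t\sqrt{6\Delta/M}.$$

**Proof** Add disjoint tuples $\beta_{M+1},\ldots,\beta_{2M}$ of new positions with fresh independent labels. The set $S'$ of all labels has at most $2k\le r$ elements. Draw $X'$ from $\mu^{S'}_t$ and let $U'_{ht}=y^{S'}_{ht}(X')/\mu^{S'}_t(X')$. Given all labels, $X'_S$ has law $\mu^S_t$, so we may identify it with $X_t$. The fresh labels are then independent of $(I_1,\ldots,I_k,X_t)$. By (8), the mean of $U'_{ht}$ given all labels and $X_t$ is $U_{ht}$.

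For $l\le2M$, let $\varphi_l=\sum_jw_{jt}(I_b,I_{\beta_l})\,U'_{jt}[I_b,\pi]$. We have $0\le\varphi_l\le\bar w_t(I_b,I_{\beta_l})$, so (10) gives $\mathbb E\varphi_l^2\le3\Delta\rho_t^2$. Interchanging the labels of $\beta_l$ and $\beta_{M+l}$ preserves both $S'$ and the joint law. It changes the sign of $\varphi_{M+l}-\varphi_l$ and leaves the other such differences unchanged. The $M$ differences are therefore orthogonal, and their average has second moment at most $6\Delta\rho_t^2/M$.

Now condition on $(I_1,\ldots,I_k,X_t)$. For $l\le M$, the mean of $\varphi_l$ is $\hat g_{bt}(\beta_l,\pi)$, and by (9) the mean of $\varphi_{M+l}$ is $g_{bt}(\pi)/\omega_{I_b}$. Jensen's inequality completes the proof. $\square$

## 4 Conditioning on Sales Histories

Call cluster $i$ *small* if $\omega_i\Lambda\le\Gamma$, and *large* otherwise. We track the capacities of small clusters only. Let $Y_{bt}=X_{bt}$ if $I_b$ is small, and let $Y_{bt}$ be a constant symbol $*$ otherwise.

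Group the periods into *epochs* according to the value of $\lfloor z^{1/2}(\rho_1+\cdots+\rho_{t-1})/\Lambda\rfloor$, and let $\bar t$ be the first period in the epoch of $t$. There are at most $z^{1/2}+1$ epochs. Since $d_{it}\le\omega_i\rho_t$, we have

$$\mathbb P\{Y_{bt}\ne Y_{b\bar t}\mid I_1,\ldots,I_k\}\le\Gamma z^{-1/2}=z^{-1/6}.\tag{11}$$

The *history* $Z_b$ lists the values of $Y_{bt}$ at the starts of the epochs. Let $\Theta_s=(Z_1,\ldots,Z_s)$ and $G_s=(I_1,\ldots,I_s,\Theta_s)$. Let $s_0=L\lceil\Delta\Gamma\rceil$. Our assumption on $z$ gives $s_0\le k/2$.

We write $\mathsf H$ for entropy and $\mathsf I$ for mutual information. A nonnegative integer variable with mean $m$ has entropy at most $\ln(1+m)+m\ln(1+1/m)$, which is increasing and concave in $m$. Given $I_b$, the history of a small cluster is determined by the seats sold on each leg in each epoch except the last. These are at most $Lz^{1/2}$ integers, and their means sum to at most $L^2\Gamma$ for any values of the labels. The history therefore has conditional entropy $\lesssim\Gamma\ln z$. Similarly, $Y_{bt}$ is determined by $L$ integers with means at most $L\Gamma$. For $s\le s_0$, we obtain

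$$\mathsf H(\Theta_s\mid I_1,\ldots,I_s)\lesssim s_0\Gamma\ln z\lesssim k\delta^2,\qquad\mathsf H(Y_{bt}\mid I_b)\lesssim\ln z.\tag{12}$$

Each value of $G=G_s$ defines a *plan* $(m,\gamma,v)$ for the whole network. For any position $b>s$, and with $A_j=\{i_1,\ldots,i_\ell\}$, let

$$\begin{aligned}
m_{it}(x_i)&=\mathbb P\{Y_{bt}=x_i\mid G,\ I_b=i\},\\
\gamma_{it}(x_i,\pi)&=\mathbb E[J_{bt}(\pi)\mid G,\ I_b=i,\ Y_{bt}=x_i],\\
v_{jt}(x)&=\mathbb E[U_{jt}\mid G,\ (I_{s+l},Y_{s+l,t})=(i_l,x_{i_l})\text{ for }l=1,\ldots,\ell].
\end{aligned}$$

By symmetry, these do not depend on $b$ or on the ordering of $A_j$. On null conditioning events we take $\gamma$ and $v$ to be zero, and we keep $m_{it}$ at the initial state. Three properties follow from the definitions.

- **(P1)** We have $v_{jt}(x)\in\mathcal U_j$, and $v_{ht}(x)=0$ unless $a_{ih}\le x_i$ for all small $i\in A_j$.
- **(P2)** For small $i$, the chain that starts at $c_i$ and moves from $x_i$ to $x_i-\pi$ with probability $\gamma_{it}(x_i,\pi)$ has law $m_{it}$ in period $t$.
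- **(P3)** For large $i$, we have $\sum_t\sum_\pi\gamma_{it}(*,\pi)\,\pi\le c_i$.

Let $\omega^G$ be the law of $I_k$ given $G$. Let $P_t$ be the law of $\big((I_b,Y_{bt}):b=s+1,\ldots,s+L\big)$ given $G$. We compare it with the product law $Q_t(\mathbf i,\mathbf x)=\prod_{l=1}^L\omega_{i_l}m_{i_lt}(x_l)$ in the seminorm

$$\|P-Q\|_{(t)}=\sum_{\mathbf i,\mathbf x}\bar w_t(\mathbf i)\,|P(\mathbf i,\mathbf x)-Q(\mathbf i,\mathbf x)|.$$

**Proposition 6** *For some $s\le s_0-L$, we have $\mathbb E\|\omega^G-\omega\|_1\lesssim\delta$ and $\sum_t\mathbb E\|P_t-Q_t\|_{(t)}\lesssim\delta\Lambda$.*

**Proof** Since the labels are independent, for every $s\le s_0$ we have

$$(k-s)\,\mathsf I(I_k;G_s)\le\mathsf I(I_{s+1},\ldots,I_k;G_s)\le\mathsf H(\Theta_s\mid I_1,\ldots,I_s).$$

Thus $\mathsf I(I_k;G_s)\lesssim\delta^2$ by (12), and Pinsker's inequality gives the first claim.

Let $e_s(t)=\mathsf H(I_k,Y_{k\bar t}\mid G_s)$. This is nonincreasing in $s$, and

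$$e_0(t)-e_{s_0}(t)\le\mathsf I(I_k;G_{s_0})+\mathsf H(Y_{k\bar t}\mid I_k)\lesssim\ln z.$$

By telescoping, some $s\in\{0,L,\ldots,s_0-L\}$ satisfies

$$\sum_t\rho_t\,[e_s(t)-e_{s+L}(t)]\lesssim\frac{\Lambda\ln z}{\Delta\Gamma}=\frac{\Lambda\delta^2}\Delta.\tag{13}$$

Fix this $s$ and a period $t$. Write $P=P_{\bar t}$ and $Q=Q_{\bar t}$, and let $\tilde P$ be the product of the $L$ marginals of $P$. The pair $(I_b,Y_{b\bar t})$ is a function of $(I_b,Z_b)$. The chain rule and symmetry therefore bound the expected relative entropy by

$$\mathbb E\,\mathrm{KL}(P\,\|\,\tilde P)\le L\,e_s(t)-\sum_{l=0}^{L-1}e_{s+l}(t)\le L\,[e_s(t)-e_{s+L}(t)].\tag{14}$$

Let $Q'$ be defined as $Q$, but with $\min\{\omega_i,\omega^G_i\}$ in place of $\omega_i$. Then $Q'\le Q$ and $Q'\le\tilde P$, so that pointwise

$$[Q-P]^+\le(Q-Q')+2\sqrt Q\,\big|\sqrt{\tilde P}-\sqrt P\big|.$$

Multiply by $\bar w_t$ and sum. By (10), the first term contributes $\lesssim\rho_t\|\omega^G-\omega\|_1$. For the second, we use the Cauchy-Schwarz inequality with $\sum\bar w_t^2Q\le3\Delta\rho_t^2$ and $\sum(\sqrt{\tilde P}-\sqrt P)^2\le\mathrm{KL}(P\,\|\,\tilde P)$. The labels are unconditionally independent with law $\omega$, so $\mathbb E\sum\bar w_t(Q-P)=0$. Hence

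$$\mathbb E\|P-Q\|_{(t)}=2\,\mathbb E\sum\bar w_t[Q-P]^+\lesssim\rho_t\delta+\rho_t\sqrt{\Delta\,[e_s(t)-e_{s+L}(t)]},$$

where we used (14). By (13) and the Cauchy-Schwarz inequality, the sum of the right side over $t$ is $\lesssim\delta\Lambda$.

It remains to pass from $\bar t$ to $t$. By (10) and (11), $\mathbb E\|P_t-P_{\bar t}\|_{(t)}\le2L\rho_tz^{-1/6}$. By (10) again,

$$\|Q_t-Q_{\bar t}\|_{(t)}\le2L\rho_t\sum_i\omega_i\|m_{it}-m_{i\bar t}\|_1\le4L\rho_t\Big(\mathbb P\{Y_{kt}\ne Y_{k\bar t}\mid G\}+\|\omega^G-\omega\|_1\Big),$$

which has expectation $\lesssim\rho_t\delta$. The triangle inequality gives the second claim. $\square$

Given a plan, define the *load* $R_{it}(x,\pi)=\sum_jp_{jt}\,v_{jt}(x)[i,\pi]$, so that $\sum_\pi R_{it}(x,\pi)\le\omega_i\rho_t$. Let $\mathbb E_m$ denote expectation when the coordinates of $x$ are independent with laws $m_{it}$. Let $\bar R_{it}(x_i,\pi)$ be the load averaged in this way over all coordinates except $x_i$. The *revenue* and the *shortfall* of the plan are

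$$W=\sum_t\sum_j\sum_{h\in\mathcal H_j}p_{jt}\,f_h\,\mathbb E_m v_{ht}(x),\qquad\Phi=\sum_{t,i,x_i,\pi}m_{it}(x_i)\big[\bar R_{it}(x_i,\pi)-\gamma_{it}(x_i,\pi)\big]^+.$$

The shortfall counts the planned sales for which a cluster does not release seats. A plan could have a large shortfall because $G$ contains information about future arrivals. The next result shows that this effect is small on average.

**Proposition 7** *With $s$ as in Proposition 6, we have $V^r-\mathbb E\,W\lesssim\delta F\Lambda$ and $\mathbb E\,\Phi\lesssim\delta\Lambda$.*

**Proof** Consider the function $\sum_jw_{jt}(\mathbf i)\sum_{h\in\mathcal H_j}f_hv_{ht}(\mathbf x)/|A_j|$. Here $v_{ht}$ is evaluated at the first $|A_j|$ coordinates of $\mathbf x$, which belong to the clusters in $A_j$ whenever $w_{jt}(\mathbf i)>0$. The function lies between $0$ and $F\bar w_t$. By (9), its mean under $Q_t$ is the $t$-th term of $W$.

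By the definition of $v$, its mean under $P_t$ is the conditional mean, given $G$, of the same expression with $U_{ht}$ in place of $v_{ht}$. By (8), the mean of $U_{ht}$ given the labels is $y^\emptyset_{ht}$. After averaging over $G$, we therefore obtain the $t$-th term of (5). Proposition 6 now gives the first claim.

For the second claim, let $\sigma_t(i,x_i,\pi)$ be the indicator that $\bar R_{it}(x_i,\pi)>\gamma_{it}(x_i,\pi)$. Abbreviate $\sigma_{bt}(\pi)=\sigma_t(I_b,Y_{bt},\pi)$. Take $b=s+1$ and $\beta=(s+2,\ldots,s+L)$. Applying the same comparison to $\sum_\pi\sigma_t(i_1,x_1,\pi)\sum_jw_{jt}(\mathbf i)v_{jt}(\mathbf x)[i_1,\pi]$ gives

$$\sum_{i,x_i,\pi}m_{it}\,\sigma_t\,\bar R_{it}\le\mathbb E\Big[\sum_\pi\sigma_{bt}(\pi)\,\hat g_{bt}(\beta,\pi)\ \Big|\ G\Big]+\|P_t-Q_t\|_{(t)}.$$

Since $\sigma_t\gamma_{it}\le\bar R_{it}$, the quantity $\sum_{x_i,\pi}m_{it}\sigma_t\gamma_{it}/\omega_i$ lies in $[0,\rho_t]$. Comparing its averages under $\omega$ and $\omega^G$ gives

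$$\sum_{i,x_i,\pi}m_{it}\,\sigma_t\,\gamma_{it}\ge\mathbb E\Big[\sum_\pi\sigma_{bt}(\pi)\,\frac{J_{bt}(\pi)}{\omega_{I_b}}\ \Big|\ G\Big]-\rho_t\|\omega^G-\omega\|_1.$$

Subtract, sum over $t$ and take expectations. By symmetry, we may average over $M\gtrsim r$ disjoint choices of $\beta$ among the positions after $s+1$. Proposition 5 then replaces $\hat g_{bt}$ by $g_{bt}/\omega_{I_b}$ at a total cost $\lesssim\Lambda z^{-1/2}$. Using Proposition 6, and then symmetry in $b>s$, we obtain

$$\mathbb E\,\Phi-\frac{\mathbb E\,\mathcal M}{k-s}\lesssim\delta\Lambda,\qquad\text{where}\quad\mathcal M=\sum_t\sum_{b>s}\sum_\pi\sigma_{bt}(\pi)\,\frac{g_{bt}(\pi)-J_{bt}(\pi)}{\omega_{I_b}}.\tag{15}$$

The sum $\mathcal M$ would be a martingale if $\sigma$ did not depend on the future through $\Theta_s$. We control this dependence with an entropy bound of the kind used by Russo and Zou (2016). Condition on all labels. For a fixed value $\theta$ of $\Theta_s$, let $\mathcal M^\theta$ be the sum in (15) formed with the function $\sigma$ that belongs to $\theta$. For this $\sigma$, let

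$$N_t=\sum_{b>s}\sum_\pi\sigma_{bt}(\pi)J_{bt}(\pi)/\omega_{I_b}\ge0.$$

Then $\mathcal M^\theta=\sum_t(\mathbb E_tN_t-N_t)$, where $\mathbb E_t$ conditions on $X_1,\ldots,X_t$.

Let $\nu_i$ be the number of positions with label $i$. A sale touches at most $L$ clusters, and it touches cluster $i$ with probability at most $\omega_i\rho_t$. Hence $\mathbb E_tN_t^2\le L\rho_t\sum_i\nu_i^2/\omega_i$. Put $B=L\Lambda\sum_i\nu_i^2/\omega_i$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives $\mathbb E\exp(\xi\mathcal M^\theta)\le\exp(\xi^2B/2)$ for every $\xi>0$.

If $p(\theta)$ is the law of $\Theta_s$ given the labels, then

$$\xi\mathcal M+\ln p(\Theta_s)\le\ln\sum_\theta p(\theta)\exp(\xi\mathcal M^\theta).$$

Take expectations, apply Jensen's inequality, and average over the labels. With (12), this gives $\xi\,\mathbb E\mathcal M\lesssim k\delta^2+\xi^2\,\mathbb EB$. Since $k<n\le\Lambda$, we have $\mathbb EB\le L\Lambda(kn+k^2)\le2Lk\Lambda^2$. Choosing $\xi=\delta/\Lambda$ yields $\mathbb E\mathcal M\lesssim k\delta\Lambda$, and (15) completes the proof. $\square$

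## 5 Structure and Performance of the Policy

We now turn an arbitrary plan into a policy for the original problem. The policy keeps a *counter* $\hat Y_{it}$ for each cluster. The counter starts at $c_i$ for a small cluster and is always $*$ for a large one. The policy occasionally discards seats so that the counters follow the plan exactly. Braverman, Derakhshan and Molina Lovett (2022) use discarding for a similar purpose in online matching. Period $t$ has three steps.

1. Let $\eta_{it}(\pi)=\min\{1,\gamma_{it}(\hat Y_{it},\pi)/R_{it}(\hat Y_t,\pi)\}$, with value 1 if the load is zero. For each product, let
$$\bar u_{ht}=v_{ht}(\hat Y_t)\min_{i:a_{ih}\ne0}\eta_{it}(a_{ih}).$$

2. Use the purchase probabilities $\bar u_{jt}$, after setting to zero those of the products that do not fit in the remaining capacities. Record each purchase as a *nominal sale*. If an arriving customer buys nothing, record a nominal sale of each removed product $h$ in her market with probability $\bar u_{ht}$ divided by her no-purchase probability, choosing at most one such product. A nominal sale of $h\in\mathcal H_j$ thus has probability $p_{jt}\bar u_{ht}$.

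3. Let $\alpha_{it}(\pi)=\sum_jp_{jt}\bar u_{jt}[i,\pi]$, which is at most $\gamma_{it}(\hat Y_{it},\pi)$ by Step 1. If a nominal sale takes pattern $\pi$ from a small cluster, subtract $\pi$ from its counter. For every other small cluster $i$, independently, subtract at most one pattern, choosing $\pi$ with probability
$$\frac{\gamma_{it}(\hat Y_{it},\pi)-\alpha_{it}(\pi)}{1-\sum_{\pi'}\alpha_{it}(\pi')}.$$

The policy is feasible, because $\mathcal U_j$ is closed under lowering coordinates. Given the entire past, the counter of a small cluster decreases by $\pi$ with probability exactly $\gamma_{it}(\hat Y_{it},\pi)$. By (P2), $\hat Y_{it}$ has law $m_{it}$.

**Proposition 8** *For every plan, the expected revenue $\hat V$ of this policy satisfies $W-F\Phi-\hat V\lesssim F\Lambda z^{-1/6}$.*

**Proof** We first show that the counters are nearly independent. Let $\mathcal B$ be a set of at most $2L$ small clusters. Given the past, let $\Pi_i$ be the vector of seats that the nominal sale in period $t$ takes from cluster $i$, with $\Pi_i=0$ if there is no such sale.

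Compare the joint law of $(\Pi_i:i\in\mathcal B)$ with the product of its marginals. Both give mass at least $1-\sum_{i\in\mathcal B}\sum_\pi\alpha_{it}(\pi)$ to zero. Under each, the outcome whose only nonzero entry is $\Pi_i=\pi$ has mass $\alpha_{it}(\pi)$, less the probability that $\Pi_i=\pi$ and another entry is nonzero. Their total variation distance is therefore at most

$$\sum_{i\ne i'\in\mathcal B}(d_{ii't}+d_{it}d_{i't})\le\sum_{i\ne i'\in\mathcal B}6\Delta\rho_t\,\omega_i\omega_{i'}\lesssim\Delta\rho_t\,\Gamma^2/\Lambda^2,$$

where we used (3). If the $\Pi_i$ were independent, Step 3 would move the counters in $\mathcal B$ as independent copies of the chains in (P2). Couple the counters with these chains until they first disagree. Since $\Lambda>\Delta z$, the law of $(\hat Y_{it}:i\in\mathcal B)$ is at total variation distance

$$\lesssim\Delta\Gamma^2/\Lambda\le z^{-1/3}\tag{16}$$

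from $\prod_{i\in\mathcal B}m_{it}$. The counters of large clusters are constant, so the same holds for any set of at most $2L$ clusters.

Next, we show that the loads concentrate. Write $R_{it}(\hat Y_t,\pi)-\bar R_{it}(\hat Y_{it},\pi)=\sum_{j:i\in A_j}p_{jt}\tilde v_j$. Here $|\tilde v_j|\le1$, and $\tilde v_j$ depends only on the counters in $A_j$. Under the product law, it has mean zero given $\hat Y_{it}$. If $A_j$ and $A_{j'}$ share no small cluster other than $i$, then (16) gives $\mathbb E\,\tilde v_j\tilde v_{j'}\lesssim z^{-1/3}$. The products $p_{jt}p_{j't}$ of the remaining pairs sum to at most

$$L\,d_{it}\max_{i'\ne i\text{ small}}d_{ii't}\lesssim(\omega_i\rho_t)^2\Delta\Gamma/\Lambda\le(\omega_i\rho_t)^2z^{-2/3}.$$

Therefore,

$$\mathbb E\,\big|R_{it}(\hat Y_t,\pi)-\bar R_{it}(\hat Y_{it},\pi)\big|\lesssim\omega_i\rho_t\,z^{-1/6}.\tag{17}$$

We can now account for the revenue. By (16), $\sum_{t,j}\sum_{h\in\mathcal H_j}p_{jt}f_h\,\mathbb E\,v_{ht}(\hat Y_t)$ differs from $W$ by $\lesssim F\Lambda z^{-1/3}$. Since $1-\min_i\eta_i\le\sum_i(1-\eta_i)$, the scaling in Step 1 lowers the nominal revenue in period $t$ by at most

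$$F\sum_{i,\pi}R_{it}(\hat Y_t,\pi)\,[1-\eta_{it}(\pi)]=F\sum_{i,\pi}\big[R_{it}(\hat Y_t,\pi)-\gamma_{it}(\hat Y_{it},\pi)\big]^+.$$

By (17), the expected sum of these losses exceeds $F\Phi$ by $\lesssim F\Lambda z^{-1/6}$.

Finally, we count the nominal sales that are not real. The counter of a small cluster never exceeds its remaining capacity, so by (P1) only legs in large clusters can cause such a sale. Consider a leg with capacity $c_0$ in a large cluster $i$, and let $N$ be the total number of its seats taken by nominal sales. The leg blocks at most $[N-c_0]^+$ nominal sales. By (P3) and $\alpha_{it}\le\gamma_{it}$, the conditional means of the increments of $N$ sum to at most $c_0$. The martingale part of $N$ has variance at most $L^2\omega_i\Lambda$. Hence

$$\mathbb E[N-c_0]^+\le L\sqrt{\omega_i\Lambda}\le L\,\omega_i\Lambda/\sqrt\Gamma.$$

Summing over the legs bounds this loss by $L^2F\Lambda z^{-1/6}$. $\square$

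**Proof of Theorem 3** Among the plans for all $s\le s_0-L$ and all values of $G_s$ with positive probability, choose one that maximizes $W-F\Phi$. Proposition 7 gives $V^r-(W-F\Phi)\lesssim\delta F\Lambda$, and Proposition 8 then gives $V^r-\hat V\lesssim\delta F\Lambda$. The inequality $V\le V^r$ follows from Proposition 1.

For the running time, problem (5)-(8) has size $(n(C+1))^{O(r)}$ times a polynomial in the input. There are at most $\big(n(C+1)^{Lz^{1/2}}\big)^{s_0}$ values of $G_s$, and $s_0z^{1/2}\lesssim r$. Each plan is obtained by summing over the $n^k$ label sequences and running a forward-backward recursion on a chain with at most $(C+1)^{Lk}$ states. Each term of $W$ and $\bar R_{it}$ involves at most $L$ clusters, so $W$ and $\Phi$ can be evaluated directly. $\square$

## 6 Relationship with the Leg-Based Relaxation and Lower Bounds

Level one with larger clusters is a decomposition into disjoint subnetworks. The following example shows that this is no substitute for raising the level. A hub has $N$ inbound and $N$ outbound legs, each with one seat. In each of $N$ periods, a request with fare 1 arrives for a uniformly chosen inbound-outbound pair. With single-leg clusters, (A1) and (A2) hold and $\Delta=4$.

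**Proposition 9** *In this example, $V\le N/2+1$. For any partition of the legs into clusters of at most $M$ legs, $V^1\ge(1-1/e)(N-M+1)$.*

**Proof** If $x$ seats remain on each side, a sale is possible with probability $x^2/N^2$. Under any policy, the expectation of $1/(x+1)$ thus grows by at most $1/N^2$ per period, and it is at most $2/N$ at the end. Jensen's inequality gives $\mathbb E\,x\ge N/2-1$ at the end, which is the first claim.

For the second, let $m_t=(1-1/N)^{t-1}$. Set $y^\emptyset_{ht}=m_t$ if the legs of $h$ lie in different clusters, and $y^\emptyset_{ht}=0$ otherwise. If a cluster has matched these acceptance probabilities before period $t$, each of its legs is available with probability at least $1-\sum_{t'<t}m_{t'}/N=m_t$. It can therefore match them in period $t$ as well, and we obtain a solution of (6)-(8). At most a fraction $(M-1)/N$ of the pairs lie within a cluster, and $\sum_tm_t\ge(1-1/e)N$. $\square$

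The relative error of $V^1$ thus stays above 26% in the limit whenever $M=o(N)$. Our last result concerns the roles of $r$ and $\Delta$ in Theorem 3. The construction is close to the reduction from maximum cut that Teng and Yang (2026) use for online matching.

**Proposition 10** *(i) There is an absolute constant $K_0>0$ such that, for all $r\ge1$ and $n\ge4r+5$, some accept-reject instance with $n$ clusters satisfies (A1) and (A2) with $L=3$, has $\Delta\le4$, and has*

$$V^r-V\ge\frac{K_0\,F\Lambda}{r^2\ln(r+1)}.$$

*(ii) Unless P = NP, Corollary 4 is false without the bound on $\Delta$.*

**Proof** Take a regular graph on $n$ vertices, and let $\zeta$ be the largest fraction of its edges in a cut. Vertex $i$ is a cluster with three unit-capacity legs $i^0$, $i^+$ and $i^-$. All fares are 1. Fix an integer $T\ge1$ and $p\in(0,1/4]$. Demand arrives in two phases.

- The first phase has $Tn$ periods. Each brings a uniformly chosen request of the form $(i^0,i^+)$ or $(i^0,i^-)$.
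- The second phase has $n$ periods. Each brings, with probability $p$, a request $(i^+,i'^-)$ for a uniformly chosen ordered pair of adjacent vertices.

After the first phase, give each cluster that made a sale the sign of its remaining leg, and give the others arbitrary signs. In expectation, at most $pn\zeta/2$ second-phase requests agree with these signs. A cluster without a sale has forgone one unit of revenue, and it is involved in only $2p\le1$ second-phase requests in expectation. Hence $V\le n+pn\zeta/2$.

Conversely, a sign vector $\sigma$ defines a policy. In the first phase it accepts only $(i^0,i^{-\sigma_i})$, when available. In the second phase it accepts $(i^+,i'^-)$ if $(\sigma_i,\sigma_{i'})=(+,-)$ and neither cluster appeared in an earlier second-phase request. The last event has probability at least $1-4p$. Using a maximum cut, we obtain

$$n(1-e^{-T/2})+pn(1-4p)\,\zeta/2\le V\le n+pn\,\zeta/2.\tag{18}$$

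For a small constant $p$ and a large constant $T$, the ratio $FD/V$ is bounded and (18) determines $\zeta$ from $V$ to any desired constant accuracy. Maximum cut on cubic graphs has no polynomial-time approximation scheme unless P = NP (Alimonti and Kann 2000). This proves (ii).

For (i), take the complete graph. Then $\Delta\le4$, $\Lambda=n(T+2p)$ and $\zeta\le n/(2(n-1))$. Let $M=2r+2$. Give any collection of at most $M$ signs the law of that many coordinates of a uniformly random vector with $M/2$ signs of each kind. These laws are consistent. They therefore define a linear functional $\tilde{\mathbb E}$ on multilinear polynomials of degree at most $M$ in $\sigma$, which is nonnegative on nonnegative functions of at most $M$ signs.

Fix the arrivals before period $t$, a set $S\in\mathcal S_r$ and a product $h$. Under the policy above, the state of $S$ and the decision on $h$ depend on at most $M$ signs. These are the signs of the clusters in $S$, of their partners in their first second-phase requests, and of the clusters of $h$. Define $\mu^S_t(x)$ and $y^S_{ht}(x)$ by applying $\tilde{\mathbb E}$ to the corresponding indicators and averaging over the arrivals. Constraints (6) and (8) are linear identities that hold for every $\sigma$, and (7) follows from nonnegativity. The solution is therefore feasible.

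Two signs equal $(+,-)$ with probability $M/(4(M-1))$ under these laws. Thus $V^r$ is at least the left side of (18) with $\zeta$ replaced by $M/(2(M-1))$. Since $n-1\ge2M$,

$$\frac{V^r-V}n\ge\frac p4\Big(\frac1{M-1}-\frac1{n-1}\Big)-2p^2-e^{-T/2}\ge\frac p{8M}-2p^2-e^{-T/2}.$$

With $p=1/(32M)$ and $T=\lceil2\ln(1024M^2)\rceil$, the right side is at least $1/(1024M^2)$. $\square$

## 7 Conclusions

We extended the leg-based Lagrangian relaxation to overlapping subnetworks. Under (A1) and (A2), subnetworks of size proportional to the concentration of demand bring the upper bound and a computable policy within any fixed fraction of $F\Lambda$ of each other, whatever the number of legs, the capacities and the horizon. The result is theoretical. We have not optimized the constant or run experiments, and the policy is not a bid price policy. The best exponent in the rate lies between $1/6$ and $2$, and determining it remains open.

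## References

Alimonti, P. and Kann, V. (2000), 'Some APX-completeness results for cubic graphs', *Theoretical Computer Science* **237**, 123–134.

Anari, N., Niazadeh, R., Saberi, A. and Shameli, A. (2019), Nearly optimal pricing algorithms for production constrained and laminar Bayesian selection, in 'ACM Conference on Economics and Computation'.

Arora, S., Karger, D. and Karpinski, M. (1999), 'Polynomial time approximation schemes for dense instances of NP-hard problems', *Journal of Computer and System Sciences* **58**(1), 193–210.

Balseiro, S. R., Brown, D. B. and Chen, C. (2021), 'Dynamic pricing of relocating resources in large networks', *Management Science* **67**(7), 4075–4094.

Barak, B., Raghavendra, P. and Steurer, D. (2011), Rounding semidefinite programming hierarchies via global correlation, in 'IEEE Symposium on Foundations of Computer Science'.

Bertsimas, D. and Niño-Mora, J. (2000), 'Restless bandits, linear programming relaxations, and a primal-dual index heuristic', *Operations Research* **48**(1), 80–90.

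Braverman, M., Derakhshan, M. and Molina Lovett, A. (2022), Max-weight online stochastic matching: Improved approximations against the online benchmark, in 'ACM Conference on Economics and Computation'.

Fernandez de la Vega, W. and Kenyon-Mathieu, C. (2007), Linear programming relaxations of maxcut, in 'ACM-SIAM Symposium on Discrete Algorithms'.

Gallego, G., Ratliff, R. and Shebalov, S. (2015), 'A general attraction model and sales-based linear program for network revenue management under customer choice', *Operations Research* **63**(1), 212–232.

Jasin, S. and Kumar, S. (2012), 'A re-solving heuristic with bounded revenue loss for network revenue management with customer choice', *Mathematics of Operations Research* **37**(2), 313–345.

Kunnumkal, S. and Talluri, K. (2016), 'On a piecewise-linear approximation for network revenue management', *Mathematics of Operations Research* **41**(1), 72–91.

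Laumer, S. and Barz, C. (2023), 'Reductions of non-separable approximate linear programs for network revenue management', *European Journal of Operational Research* **309**(1), 252–270.

Ma, W., MacRury, C. and Zhang, J. (2024), Online contention resolution schemes for network revenue management and combinatorial auctions, arXiv:2403.05378.

Ma, Y., Rusmevichientong, P., Sumida, M. and Topaloglu, H. (2020), 'An approximation algorithm for network revenue management under nonstationary arrivals', *Operations Research* **68**(3), 834–855.

Manurangsi, P. and Raghavendra, P. (2017), A birthday repetition theorem and complexity of approximating dense CSPs, in 'International Colloquium on Automata, Languages and Programming'.

Raghavendra, P. and Tan, N. (2012), Approximating CSPs with global cardinality constraints using SDP hierarchies, in 'ACM-SIAM Symposium on Discrete Algorithms'.

Russo, D. and Zou, J. (2016), Controlling bias in adaptive data analysis using information theory, in 'International Conference on Artificial Intelligence and Statistics'.

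Sherali, H. D. and Adams, W. P. (1990), 'A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems', *SIAM Journal on Discrete Mathematics* **3**(3), 411–430.

Talluri, K. and van Ryzin, G. (1998), 'An analysis of bid-price controls for network revenue management', *Management Science* **44**(11), 1577–1593.

Teng, Y. and Yang, Z. (2026), Computational hardness of online stochastic matching, arXiv:2611.23157.

Topaloglu, H. (2009), 'Using Lagrangian relaxation to compute capacity-dependent bid prices in network revenue management', *Operations Research* **57**(3), 637–649.

Vossen, T. W. M. and Zhang, D. (2015), 'Reductions of approximate linear programs for network revenue management', *Operations Research* **63**(6), 1352–1371.

Yoshida, Y. and Zhou, Y. (2014), Approximation schemes via Sherali-Adams hierarchy for dense constraint satisfaction problems and assignment problems, in 'Innovations in Theoretical Computer Science'.

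Zhang, D. (2011), 'An improved dynamic programming decomposition approach for network revenue management', *Manufacturing & Service Operations Management* **13**(1), 35–52.
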